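# Consistent estimation of marginal false discoveries for lasso-penalized regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal false discovery rate asks how many of the features selected by a penalized regression model are pure noise. The usual analytic estimate can be far too large when features are correlated, and the permutation estimates proposed as a remedy have been supported only by simulation. Here we determine the realized number of false discoveries, in finite samples, for Gaussian noise features with an arbitrary unknown nonsingular correlation matrix. Up to an error of order its square root, with logarithmic factors, this number is a function of that matrix and of one observable statistic, the ratio of the penalty to the residual norm. The result holds for every differentiable convex loss that is bounded below. It needs no model for the outcome and no condition on the remaining features, the sparsity, the dimension or the eigenvalues. It follows from a comparison, support by support, with a lasso fitted to white noise. As a consequence, a single permutation, matched on this statistic instead of on the penalty, consistently estimates the false discovery proportion along the path. We also show that permuting the residuals is accurate when there are $o(n/\log p)$ false discoveries. Beyond that range it can report a rate tending to zero when every selection is false.

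## 1 Introduction

The lasso (Tibshirani, 1996) returns a list of features, and its user would like to know how much of that list is noise. Breheny (2019) proposed to count a selection as false when the feature is unrelated to the outcome, whether directly or through other features. He called the resulting rate the marginal false discovery rate, or mFDR.

He gave two kinds of estimator. The first is an analytic formula, justified for uncorrelated noise features and a fixed number of features. Miller and Breheny (2019) extended it to likelihood-based models, and Drysdale et al. (2019) proposed a self-normalized version. Under correlation these formulas are meant only as upper bounds, and they can be very loose: in one of Breheny's simulations the formula gives 90% when the truth is 8%. The second kind of estimator refits the lasso after permuting the outcome or the residuals. In the same simulation, permuting the residuals gives 8%. It is not clear why this should work. The permuted problem has none of the signal of the original one, and in univariate testing strong correlation makes the realized number of false discoveries very different from its null average (Efron, 2007).

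The most precise existing descriptions of the lasso come from the regime where $n$ and $p$ are proportional. Bayati and Montanari (2012) and Su et al. (2017) treat independent Gaussian features. Celentano et al. (2023), the closest work to ours, compare the lasso under a correlated Gaussian design with a fixed-design model. They require a correct linear model, squared error loss and a covariance of bounded condition number. Their errors are measured on the scale of $p$, whereas the number of false discoveries in a genomic study is a tiny fraction of $p$.

This paper proves a different kind of comparison. Any set of noise features is at most polynomially more likely to be selected in the real problem than in a problem containing only noise (Theorem 1). This determines the number of false discoveries from above and from below (Theorem 2). It also shows how a permutation should be calibrated (Theorem 3), and when permuting the residuals succeeds (Theorem 4).

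The proof begins with a change of variables of Kac–Rice type. Maillard et al. (2020) and Asgari et al. (2025) used such formulas for empirical risk minimization, at exponential accuracy. To reach polynomial accuracy we bound the expected determinant by the Jacobian of an injective map, in the spirit of the Steiner formulas of McCoy and Tropp (2014). All proofs are in the Appendix.

## 2 Marginal false discoveries

### 2.1 Definition

Let $X$ be an $n\times p$ design matrix. Let the loss $\ell:\mathbb R^n\to\mathbb R$, which depends on the outcome $y$, be convex, differentiable and bounded below. Squared error $\ell(\eta)=\frac12\|y-\eta\|^2$ qualifies, as do the Huber, logistic, Poisson and Cox losses. For $\lambda>0$, let $\hat\beta$ minimize
$$\tfrac1n\ell(X\beta)+\lambda\|\beta\|_1,$$
and let $\mathcal S$ be its support.

The features are partitioned into unknown sets $\mathcal A$ and $\mathcal N$, with $m=|\mathcal N|\ge1$. We assume throughout:

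> The rows of $X_{\mathcal N}$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is a nonsingular correlation matrix, and $X_{\mathcal N}$ is independent of $(y,X_{\mathcal A})$.

Thus $\mathcal N$ contains the noise features, while $\mathcal A$ contains the causal features and everything correlated with them. The distribution of $(y,X_{\mathcal A})$ is unrestricted.

Define the number of false discoveries, the residual and the *standardized penalty* by
$$V=|\mathcal S\cap\mathcal N|,\qquad r=-\nabla\ell(X\hat\beta),\qquad T=\frac{n\lambda}{\|r\|}.$$
The Appendix shows that $\hat\beta_{\mathcal N}$ and $r$ are almost surely unique. For squared error, $T$ is the tuning parameter of the square-root lasso (Belloni et al., 2011), up to normalization. Drysdale et al. (2019) use it for other losses. The false discovery proportion is $V/\max(|\mathcal S|,1)$. Below, $C$ denotes an absolute constant that may change from line to line.

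### 2.2 The null problem

Let $A=\Sigma^{1/2}$ and let $g$ be a standard normal vector. For $t>0$, let $\beta^\circ(t)$ minimize
$$\tfrac12\|g-A\beta\|^2+t\|\beta\|_1. \tag{2.1}$$
Write $K$ for its number of nonzero entries and call $\nu(t)=\mathbb EK$ the *null curve*. It depends only on $\Sigma$. For $\Sigma=I$ it is $2m\Phi(-t)$, the expression behind the analytic estimate.

We need three auxiliary facts. The second is an exponential form of the variance bound of Bellec and Zhang (2021).

**Lemma 1.** *Let $A$ be any matrix with $m$ columns for which (2.1) always has a unique solution, and put $\kappa=\log(em)$. Then:*

*(a) $0\le-t\nu'(t)\le4\{\kappa\nu(t)+1\}$.*

*(b) For $x\ge1$, $\ \mathbb P\{|K-\nu(t)|>18\sqrt{\kappa\nu(t)x}+100\kappa x\}\le2e^{-x}$.*

*(c) If the columns have unit length, $\nu(t)\le2m\Phi(-t)$.*

Uniqueness holds when the columns are linearly independent, and almost surely when $A$ has a density (Tibshirani, 2013).

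## 3 Correlated noise features

### 3.1 Theory

The null problem contains no outcome, no loss and no sample size. The following theorem shows that it nevertheless governs the false discoveries, provided its penalty is set to the observed value of $T$.

**Theorem 1.** *For every $\lambda>0$, every $t>0$ and every $s\in\{-1,0,1\}^m$,*
$$\mathbb P\Big\{\operatorname{sign}\hat\beta_{\mathcal N}=s,\ \ 1+\tfrac1m<\tfrac Tt\le1+\tfrac2m\Big\}\le250\,nm^3\max(1,t^{-2})\;\mathbb P\{\operatorname{sign}\beta^\circ(t)=s\}.$$

The inequality can be summed over any collection of sign vectors. Hence any property of the support that fails with exponentially small probability in the null problem carries over to the real one, with no continuity requirement. Applying this to the size of the support gives our main result.

**Theorem 2.** *Fix $\lambda>0$ and $\delta\in(0,1)$, and let $L=\log(ep)\log(enp/\delta)$. With probability at least $1-\delta$, either $T<1/p$ or*
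$$|V-\nu(T)|\le C\big\{\sqrt{\nu(T)L}+L\big\}. \tag{3.1}$$

The exception $T<1/p$ is observable and has no practical relevance. The theorem says that $V/\nu(T)$ is close to one once $\nu(T)$ is large compared with $L$. This remains true up to saturated fits. Strong signals, model misspecification and the choice of loss may all change $V$ greatly, but to this accuracy they do so only by changing $\|r\|$. Apart from logarithms, the error is that of a binomial count, which is present even for an orthonormal design.

### 3.2 Exchangeable correlation

Suppose all correlations among the noise features equal $\rho\in(0,1)$. Write the entries of $A'g$ as $\sqrt\rho\,z_0+\sqrt{1-\rho}\,z_j$, with the $z$'s independent standard normal. The Karush–Kuhn–Tucker (KKT) conditions say that $(1-\rho)\beta_j^\circ$ is obtained by soft-thresholding $\sqrt{1-\rho}\,z_j+h$ at $t$, where $h$ solves
$$h+\rho\textstyle\sum_j\beta_j^\circ=\sqrt\rho\,z_0.$$
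The left side is increasing in $h$. For fixed $t$ and $h\ne0$, it diverges with the sign of $h$ as $m\to\infty$. So $h\to0$, and
$$\nu(t)/m\to2\Phi\big(-t/\sqrt{1-\rho}\big).$$

This explains why the analytic estimate can be so loose. It also shows what distinguishes the lasso from univariate testing, where the fraction of noise features rejected remains a random function of $z_0$. The lasso fits the common factor and thereby removes it. By Theorem 2, the count is stabilized in this way under every correlation structure.

## 4 Permutation approach

The null curve is unknown, and $\Sigma$ cannot in general be estimated when $p\gg n$. However, Theorem 2 also applies to a fit with a permuted outcome, and that fit has the same null curve.

### 4.1 Permuting the outcome

Let $\xi\in\mathbb R^n$ be an artificial outcome such that $(\xi,X_{\mathcal A})$ is independent of $X_{\mathcal N}$. It may be a random permutation of $y$ or freshly generated noise. Fit the squared error lasso to $(X,\xi)$, whatever the original loss was, and mark the resulting quantities with a tilde.

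Breheny's estimator takes $\tilde\lambda=\lambda$. By Theorem 2 this evaluates the correct curve at $n\lambda/\|\tilde r\|$ instead of at $n\lambda/\|r\|$. The remedy is to match $\tilde T$ to $T$.

Fix a finite grid $\Lambda$ for $\lambda$, and a finite geometric grid $\tilde\Lambda$ with ratio $1+1/p$ for $\tilde\lambda$. Given $\lambda$, let $\tilde\lambda$ be the largest value in $\tilde\Lambda$ with $\tilde T\le T$. If there is none, take the smallest value in $\tilde\Lambda$. The *matched permutation estimator* is
$$\hat V=|\tilde{\mathcal S}(\tilde\lambda)|.$$

We say that $\lambda$ is *covered* if $T\ge2/p$ and both of the following hold:

- At the top of $\tilde\Lambda$, $\tilde T>T$.
- At the bottom of $\tilde\Lambda$, either $\tilde T\le T$ or the fit has $\min(n,p)$ features.

These two conditions are observable, and ask only that the grid be wide enough.

**Theorem 3.** *Let $M=|\Lambda|+|\tilde\Lambda|$ and $L=\log(ep)\log(enpM/\delta)$. With probability at least $1-\delta$, for all covered $\lambda\in\Lambda$,*
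$$-C(\sqrt{VL}+L)\ \le\ \hat V-V\ \le\ |\tilde{\mathcal S}\cap\mathcal A|+C(\sqrt{VL}+L).$$
*Suppose also that the rows of $X_{\mathcal A}$ are independent centered normal vectors whose covariance is a common nonsingular correlation matrix, and that $\xi$ is independent of $X$. Then on the same event*
$$|\tilde{\mathcal S}\cap\mathcal A|\le4|\mathcal A|\Phi(-T)+CL.$$

The term $|\tilde{\mathcal S}\cap\mathcal A|$ is the price of not knowing $\mathcal N$. It corresponds to using $p$ in place of $m$ in the analytic formula.

Since $V\le|\mathcal S|$, the theorem has two immediate consequences. First, let a covered $\lambda\in\Lambda$ be chosen from the data in any way, subject to $\hat V\le q|\mathcal S|$ and $|\mathcal S|\ge1$. Then with probability at least $1-\delta$,
$$V/|\mathcal S|\le q+C\sqrt{L/|\mathcal S|}.$$
This needs no assumption on $(y,X_{\mathcal A})$.

Second, under the additional condition of the theorem,
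$$\frac{|\hat V-V|}{|\mathcal S|}\le C\sqrt{\frac L{|\mathcal S|}}+\frac{CL}{|\mathcal S|}+\frac{4|\mathcal A|\Phi(-T)}{|\mathcal S|}.$$
So one permutation consistently estimates the realized false discovery proportion whenever $|\mathcal S|$ is large compared with $L$ and $|\mathcal A|\Phi(-T)$. The bound does not involve $\Sigma$.

### 4.2 Permuting the residuals

Now take squared error loss. Let $R$ be the number of features selected when the lasso is fitted, at the same $\lambda$, to a uniformly random permutation of $r$. Theorem 2 does not apply directly, since $r$ depends on $X_{\mathcal N}$.

We study this estimator in the Gaussian linear model. Here $y=X\beta+\varepsilon$, the errors $\varepsilon\sim N(0,\sigma^2I)$ are independent of $X$ with $\sigma>0$, and the rows of $X$ are independent $N(0,\bar\Sigma)$ for a nonsingular correlation matrix $\bar\Sigma$. Let $\bar\nu$ be the null curve of $\bar\Sigma$. As $\bar\Sigma$ is block diagonal, $0\le\bar\nu(T)-\nu(T)\le2|\mathcal A|\Phi(-T)$. Thus $\bar\nu(T)$ is the value that $R$ ought to be close to.

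**Theorem 4.** *Consider a sequence of Gaussian linear models with nonrandom $\lambda$, in which $n\to\infty$ and $\log p=o(\sqrt n)$. Suppose that $\mathbb P(T\ge1)\to1$ and that $\bar\nu(T)/\log^2(np)\to\infty$ in probability. Put $\vartheta=R/\bar\nu(T)$.*

*(a) Always $\vartheta\le1+o_P(1)$. If $\bar\nu(T)\log p=o_P(n)$, then $\vartheta\to1$ in probability.*

*(b) If $\bar\Sigma=I$, then*
$$\vartheta\le\exp\Big\{-\vartheta\,\frac{\bar\nu(T)T^2}{2n}\Big\}+o_P(1).$$

Part (a) confirms Breheny's empirical finding for every correlation structure. Part (b) shows that its range cannot be extended. If most features are noise and $p\ge n^2$, then $T^2$ is of order $\log p$. The estimator is then too small by a constant factor once $V$ is of order $n/\log p$, and by an unbounded factor beyond that. The reason is that the refit shrinks the residuals a second time, which raises the standardized penalty.

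For an extreme case, take $\beta=0$, $\bar\Sigma=I$ and $p=n^2$, with $\lambda$ so small that $\mathbb P(|\mathcal S|=n)\to1$. The KKT conditions give $T\ge\sigma_{\min}(X)/\sqrt p$, and this bound tends to one in probability. Theorem 2 then gives $\bar\nu(T)/n\to1$, so $T\to\infty$. By part (b), $R/|\mathcal S|\to0$. The estimated mFDR tends to zero although every selection is false.

## 5 Discussion

Marginal false discoveries were introduced because they are easier to estimate than conditional ones. The results here show how much easier. All dependence on the signal, the outcome and the loss reduces to the single observable number $T$, and what remains can be learned from one permutation. Strong correlation, which obstructs permutation estimates of the realized false discovery proportion in univariate testing, is no obstacle for the lasso.

There are limitations. The noise features are Gaussian and are scaled by their population, not sample, standard deviations. Convexity is essential to the proof, so MCP and SCAD are not covered. The constants have not been optimized, and we have not studied numerically how many selections are needed before (3.1) becomes accurate.

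## Appendix

Write $\gamma$ for standard Gaussian measure, $\phi_k$ for its density in dimension $k$, and $\phi=\phi_1$. Let $a_i$ denote the columns of $A$.

Consider a sign vector $s$ whose support $S$ indexes $k\ge1$ linearly independent columns. Let $E$ be their span, and let $c\in E$ satisfy $a_i'c=s_i$ for $i\in S$. Define
$$\mathcal C=\Big\{\sum_{i\in S}\beta_ia_i:\ s_i\beta_i>0\Big\},\qquad F=\{w\in E^\perp:\ |a_i'(c+w)|\le1\text{ for }i\notin S\}.$$
For $b=\sum\beta_ia_i\in\mathcal C$ we have $c'b=\|\beta\|_1$. If the columns have unit length, it follows that $c'b\ge\|b\|$ and $\|c\|\ge1$. The KKT conditions for (2.1) say that
$$\operatorname{sign}\beta^\circ(t)=s\iff g=tc+v+w\ \text{ with }v\in\mathcal C,\ w\in tF, \tag{A.1}$$
and in that case $v=A\beta^\circ(t)$. For $s=0$ the same holds with $c=v=0$.

**Proof of Lemma 1.** Uniqueness implies that the active columns are linearly independent. Let $P$ project onto their span, and put $v=A\beta^\circ$, $Y=g'v$ and $Z=\|Pg\|^2$. The map $g\mapsto v$ is continuous and piecewise affine, with derivative $P$. Since $Pg=v+tc$ and $c'v\ge0$,
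$$\|v\|^2\le Y\le Z,\qquad\|\nabla Y\|^2=\|v+Pg\|^2\le4Z. \tag{A.2}$$
Summing over supports gives
$$\mathbb Ee^{Z/4-\kappa K}\le(1+\sqrt2e^{-\kappa})^m\le e,\qquad\text{so}\qquad\mathbb EZ\le4(\kappa\nu+1). \tag{A.3}$$
For $\eta<1$, the map $g\mapsto g-\eta v$ is a bijection of each region (A.1), with Jacobian $(1-\eta)^K$. Therefore
$$\mathbb E(1-\eta)^{-K}=\mathbb E\exp(\eta Y-\eta^2\|v\|^2/2). \tag{A.4}$$
Differentiating at zero gives $\nu=\mathbb EY$, the degrees of freedom identity of Zou et al. (2007).

(a) By homogeneity $v_t(g)=tv_1(g/t)$. Differentiating $\nu=\mathbb EY$ in $t$ gives $-t\nu'=\mathbb E(Z-Y)$. Now use (A.2) and (A.3).

(b) We use the inequality of Maurey and Pisier (Pisier, 1986): for an integrable, locally Lipschitz function $Y$ of a standard normal vector,
$$\mathbb Ee^{\eta(Y-\mathbb EY)}\le\mathbb E\exp(\pi^2\eta^2\|\nabla Y\|^2/8).$$
Let $\psi(h)=\log\mathbb Ee^{hK}$ and $|h|\le h_0=1/(80\kappa)$. Take $\eta=1-e^{-h}$ in (A.4), so that $\eta\le h$ and $\eta^2\le2h^2$. Then
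$$\psi(h)\le h\nu+\log\mathbb Ee^{10h^2Z}\le h\nu+40h^2+\tfrac12\psi(h^2/h_0).$$
For the last step, write $Z=(Z-4\kappa K)+4\kappa K$ and use Cauchy–Schwarz, Jensen's inequality and (A.3).

At $h=h_0$ this gives $\psi(h_0)\le2h_0\nu+80h_0^2$. By convexity, $\psi(h^2/h_0)\le(h/h_0)^2\psi(h_0)$. Hence $\psi(h)\le h\nu+Bh^2$ for $|h|\le h_0$, where $B=80(\kappa\nu+1)$. Chernoff's bound gives $\mathbb P(|K-\nu|>2\sqrt{Bx}+x/h_0)\le2e^{-x}$, which implies (b).

(c) Feature $i$ is selected exactly when $|a_i'w|>t$, where $w$ is the residual of the fit without it. This residual is the projection of $g$ onto a symmetric convex set. So $a_i'w$ is an odd 1-Lipschitz function of $g$, with median zero. By Gaussian isoperimetry (Borell, 1975), it exceeds $t$ with probability at most $\Phi(-t)$. ∎

The next lemma is the heart of the paper.

**Lemma 2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, and put $u=-\nabla f$. Let $G$ be an $n\times k$ standard Gaussian matrix, $1\le k\le n$. Let $\mathcal C\subset\mathbb R^k$ be an open cone on which $c'b\ge\|b\|$. For $t>0$, let $\mathcal B$ be the event that $f(Gb)+c'b$ has a unique minimizer $\hat b$ over $\mathbb R^k$, that $\hat b\in\mathcal C$, and that $\|u(G\hat b)\|<1/t$. Then*
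$$\mathbb P(\mathcal B)\le14k\,(1+t\|c\|)(1+n\|c\|^2)\,\gamma(tc+\mathcal C).$$

**Proof.** In Steps 1–4 we take $f$ smooth and strongly convex. We also let $c$ vary within distance $1/2$ of its given value, so that $c'b\ge\|b\|/2$ on $\mathcal C$. Put $j=k-1$. When $j=0$, empty determinants and $\phi_0$ equal one, and the unit sphere carries counting measure.

For a unit vector $\omega\in\mathcal C$, write $c=\alpha\omega+c_\perp$ with $c_\perp\perp\omega$; thus $\alpha>0$. Let $\Omega=\{z\in\mathbb R^n:z'u(0)>\alpha\}$. For $z\in\Omega$ there is a unique $\rho>0$, smooth in $z$, with
$$z'u(\rho z)=\alpha. \tag{A.5}$$
Evaluate $u$ and $H=\nabla^2f$ at $\rho z$, and set
$$\tau=\|u\|,\quad\hat u=u/\tau,\quad Q=I-\hat u\hat u',\quad H_z=H-\frac{Hzz'H}{z'Hz},\quad W=\frac\rho\tau QH_zQ.$$
Both $H_z$ and $W$ are positive semidefinite, and $H_zz=0$.

*Step 1: an exact formula.* Let $G_1$ be an $n\times j$ standard Gaussian matrix. For almost every $c$,
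$$\mathbb P(\mathcal B)=\int_{\mathcal C\cap S^{k-1}}\int_{\Omega\cap\{\tau<1/t\}}\phi_n(z)\,\phi_j(c_\perp/\tau)\,D\;dz\,d\omega, \tag{A.6}$$
where
$$D=\mathbb E\big[\det\{(\rho/\tau)G_1'H_zG_1\}\,\big|\,G_1'u=c_\perp\big].$$

To see this, integrate $\mathbb P(\mathcal B)$ against a nonnegative test function of $c$. For $G$ of full rank, $b\mapsto c=G'u(Gb)$ is a diffeomorphism of $\mathbb R^k$ with Jacobian $\det(G'HG)$, and its inverse gives the minimizer. Change variables from $c$ to $b=\rho\omega$, so that $db=\rho^jd\rho\,d\omega$. In an orthonormal basis beginning with $\omega$, write $G=(z,G_1)$. Then
$$c=(z'u,\ G_1'u),\qquad\det(G'HG)=z'Hz\cdot\det(G_1'H_zG_1).$$
Given $z$ and $\rho$, the vector $c_\perp=G_1'u$ has density $\tau^{-j}\phi_j(c_\perp/\tau)$. Given $z$, the map $\rho\mapsto\alpha=z'u(\rho z)$ is strictly decreasing, with $|d\alpha|=z'Hz\,d\rho$. Since $d\alpha\,dc_\perp=dc$, Tonelli's theorem gives (A.6).

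*Step 2: the determinant.* Under the conditioning, $G_1=\hat uc_\perp'/\tau+G_2$, where $G_2$ has independent $N(0,Q)$ columns. By (A.5), $\hat u/\tau=(z-Qz)/\alpha$. As $H_zz=0$, we obtain
$$D=\mathbb E\det(J'WJ),\qquad J=G_2-Qzc_\perp'/\alpha.$$
Rotate the columns of $J$ so that only the first has nonzero mean. The determinant is a positive semidefinite quadratic form in that column. The second moment matrix of that column is at most $(1+\zeta\|Qz\|^2)Q$, where $\zeta=\|c\|^2/\alpha^2$. Hence
$$D\le(1+\zeta\|Qz\|^2)\,\mathbb E\det(G_2'WG_2)=(1+\zeta\|Qz\|^2)\,j!\,e_j(W). \tag{A.7}$$
Here $e_j(W)$ is the $j$th elementary symmetric function of the eigenvalues, and the equality follows from the Cauchy–Binet formula.

*Step 3: an injective map.* We claim that for every $\eta>0$ the map $z\mapsto z-\eta\hat u(z)$ is injective on $\Omega$, with Jacobian $\det(I+\eta W)$.

Let $\Psi(z)=f(\rho z)+\alpha\rho$. Suppose $z_1,z_2$ have the same image, and label them so that $\Psi(z_2)\le\Psi(z_1)$. Convexity and $u_1'z_1=\alpha$ give
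$$\Psi(z_2)\ge f(\rho_1z_1)-u_1'(\rho_2z_2-\rho_1z_1)+\alpha\rho_2=\Psi(z_1)-\rho_2u_1'(z_2-z_1).$$
Thus $0\le\hat u_1'(z_2-z_1)=\eta(\hat u_1'\hat u_2-1)$. This forces $\hat u_1=\hat u_2$, and so $z_1=z_2$.

For $dz\perp u$, differentiating (A.5) gives $d\rho=-\rho\,z'H\,dz/z'Hz$. Hence $du=-\rho H_z\,dz$ and $d\hat u=-W\,dz$. The derivative of $\hat u$ has its range in $\hat u^\perp$, so the derivative of the map is block triangular. Its determinant is $\det(I+\eta W)$, as claimed.

By injectivity and a change of variables,
$$\int_\Omega\phi_n(z-\eta\hat u)\,(1+\zeta\|z-\eta\hat u\|^2)\det(I+\eta W)\,dz\le1+\zeta n.$$
We have $\det(I+\eta W)\ge\eta^je_j(W)$ and $\|z-\eta\hat u\|\ge\|Qz\|$. Put $a=t\alpha$. On $\{\tau<1/t\}$ we have $z'\hat u=\alpha/\tau\ge a$, and so
$$\phi_n(z-\eta\hat u)\ge\phi_n(z)e^{\eta a-\eta^2/2},\qquad\phi_j(c_\perp/\tau)\le\phi_j(tc_\perp).$$
With (A.7), the inner integral in (A.6) is therefore at most
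$$(1+\zeta n)\,\phi_j(tc_\perp)\;j!\,\eta^{-j}e^{\eta^2/2-\eta a}. \tag{A.8}$$
This bound no longer involves $f$.

*Step 4: the choice of $\eta$.* Let $x_0\ge0$ solve $x_0(x_0+a)=j$, and take $\eta=x_0+a$. Use $j!\le e\sqrt k\,j^je^{-j}$, with $0^0=1$, and the Mills ratio bound $\phi(\eta)\le(1+\eta)\Phi(-\eta)$. They give
$$j!\,\eta^{-j}e^{\eta^2/2-\eta a}\le e\sqrt{2\pi k}\;x_0^j\,\phi(\eta)\le e\sqrt{2\pi k}\,(1+\eta)\int_0^\infty x^j\phi(x+a)\,dx.$$
Since $1+\eta\le1+a+\sqrt j\le2\sqrt k(1+t\|c\|)$, the factor before the integral is at most $14k(1+t\|c\|)$. In polar coordinates,
$$\gamma(tc+\mathcal C)=\int_{\mathcal C\cap S^{k-1}}\phi_j(tc_\perp)\int_0^\infty x^j\phi(x+t\alpha)\,dx\,d\omega.$$
Integrating (A.8) over $\omega$ thus proves the lemma for almost every $c$, with $n\|c\|^2$ replaced by $n\|c\|^2/\inf_\omega\alpha^2$.

*Step 5: approximation.* For general $f$, let $f_i$ be a mollification of $f$ at scale $1/i$, plus $\|\cdot\|^2/i$. Choose $c_i\to c$ for which the bound of Step 4 holds with $f_i$. Both $f_i\to f$ and $\nabla f_i\to\nabla f$ locally uniformly. On $\mathcal B$, convexity and uniqueness imply that the minimizers converge to $\hat b$. The remaining conditions defining $\mathcal B$ are open, so Fatou's lemma gives $\mathbb P(\mathcal B)\le\liminf\mathbb P(\mathcal B_i)$. Finally, $\inf_\omega c_i'\omega\ge1-\|c_i-c\|$ and $\gamma(tc_i+\mathcal C)\to\gamma(tc+\mathcal C)$. ∎

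**Proof of Theorem 1.** Condition on $(y,X_{\mathcal A})$ and define
$$f(v)=\min_{\beta_{\mathcal A}}\Big\{\frac{\ell(X_{\mathcal A}\beta_{\mathcal A}+v)}{n\lambda}+\|\beta_{\mathcal A}\|_1\Big\}.$$
This function is convex and bounded below. At every point it is touched from above by a differentiable function, so it is differentiable. The vector $\hat\beta_{\mathcal N}$ minimizes $f(X_{\mathcal N}\beta)+\|\beta\|_1$, and $u=-\nabla f(X_{\mathcal N}\hat\beta_{\mathcal N})$ equals $r/(n\lambda)$. Thus $T=1/\|u\|$.

We first check uniqueness. By the KKT conditions, the tangent plane of $f$ at one minimizer supports $f$ at every other, so $u$ is unique. If $u=0$, they force $\hat\beta_{\mathcal N}=0$. The optimal value is locally Lipschitz in $X_{\mathcal N}$, and hence differentiable almost everywhere. At a point of differentiability its gradient is $-u\hat\beta_{\mathcal N}'$ for every minimizer. Since $X_{\mathcal N}$ has a density, $\hat\beta_{\mathcal N}$ is almost surely unique. Its active columns are then linearly independent, so we need only consider $k\le n$.

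Write $X_{\mathcal N}=GA$ with $G$ standard Gaussian. Fix $s\ne0$, and split $G$ into its independent restrictions $G_E$ and $G_\perp$ to $E$ and $E^\perp$. Put $t_1=t(1+1/m)$.

On the event in the theorem, $A\hat\beta_{\mathcal N}$ is the unique minimizer of $f(G_Eb)+c'b$ over the open cone $\mathcal C$, and hence over $E$. So the event $\mathcal B$ of Lemma 2 occurs with $t_1$ in place of $t$, and $u$ and $T$ are determined by $G_E$. The remaining KKT conditions say that $G_\perp'u\in F$. Given $G_E$, this has probability $\gamma(TF)$. For $t\le T\le t(1+2/m)$,
$$\gamma(TF)=T^{m-k}\int_F\phi_{m-k}(Tw)\,dw\le(T/t)^m\gamma(tF)\le e^2\gamma(tF). \tag{A.9}$$
Since $c'b\ge0$ on $\mathcal C$, we also have
$$\gamma(t_1c+\mathcal C)\le e^{-t^2\|c\|^2/m}\gamma(tc+\mathcal C).$$

By (A.1), the null probability of $s$ is $\gamma(tc+\mathcal C)\gamma(tF)$. Put $x=t\|c\|$ and recall that $\|c\|\ge1$. Lemma 2 bounds the probability in the theorem by the null probability times
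$$14e^2k\,(1+2x)\,\frac{2nx^2}{t^2}\,e^{-x^2/m}\le\frac{250\,nk\,m^{3/2}}{t^2},$$
because $\sup_x(1+2x)x^2e^{-x^2/m}\le1.19\,m^{3/2}$. For $s=0$, the vector $u=-\nabla f(0)$ is fixed and (A.9) alone suffices. ∎

**Proof of Theorem 2.** Let $t_i=(3p)^{-1}\{(m+2)/(m+1)\}^i$ for $i\ge0$. The corresponding windows for $T$ in Theorem 1 cover $[1/p,\infty)$. If $T=\infty$, then $V=\nu(T)=0$.

Call $s$ bad at $t_i$ if its support size deviates from $\nu(t_i)$ by more than the threshold in Lemma 1(b). The null probability of the bad vectors is at most $2e^{-x}$. By Markov's inequality and Lemma 1(c), it is also at most $me^{-t_i^2/2}$. It is therefore at most the geometric mean $\sqrt{2m}\,e^{-x/2}e^{-t_i^2/4}$.

We have $\max(1,t^{-2})e^{-t^2/4}\le2t^{-2}$ and $\sum_it_i^{-2}\le9p^2(m+2)$. Summing Theorem 1 over all windows and their bad vectors gives a total of at most $Cnp^7e^{-x/2}$. This is at most $\delta$ for $x=C\log(enp/\delta)$. Finally, Lemma 1(a) and $\nu\le m$ give $|\nu(T)-\nu(t_i)|\le16\kappa$ in the $i$th window. ∎

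In the remaining proofs, write $x\approx x'$ if $|\sqrt x-\sqrt{x'}|\le C\sqrt L$. Up to the value of $C$, this relation is transitive and is equivalent to $|x-x'|\le C(\sqrt{xL}+L)$.

**Proof of Theorem 3.** Put $\tilde V=|\tilde{\mathcal S}\cap\mathcal N|$. The residual norm of the squared error lasso is nondecreasing in the penalty. So for covered $\lambda$, the chosen $\tilde\lambda$ satisfies $\tilde T\ge T/(1+1/p)\ge1/p$. Theorem 2 and a union bound over both grids give $V\approx\nu(T)$ and $\tilde V\approx\nu(\tilde T)$.

If $\tilde T\le T$, Lemma 1(a) gives $|\nu(\tilde T)-\nu(T)|\le8\kappa$, so $\tilde V\approx V$. Otherwise $\hat V=\min(n,p)\ge V$, while $\nu(\tilde T)\le\nu(T)$ gives $\sqrt{\tilde V}\le\sqrt V+C\sqrt L$. Since $\hat V=\tilde V+|\tilde{\mathcal S}\cap\mathcal A|$, the first claim follows in both cases.

Under the additional condition, $X_{\mathcal A}$ is independent of $(\xi,X_{\mathcal N})$. Apply Theorem 2 to the artificial fits with $\mathcal A$ as the set of noise features. By Lemma 1(a) and (c), its null curve at $\tilde T$ is at most $2|\mathcal A|\Phi(-T)+8\log(ep)$. This gives the second claim. ∎

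**Proof of Theorem 4.** Take $L=\log^2(np)$ and $\kappa=\log(ep)$. All statements below hold with probability tending to one. In particular, every column of $X$ has norm at most $2\sqrt n$, and $1\le T\le p$ by Lemma 1(c).

Let $\nu_X$ be the curve of Lemma 1 for $A=X$, and put $\mu=\nu_X(\sqrt nT)$. Let $\Pi$ be the permutation matrix. By rescaling, $R$ is the support size in (2.1) with $A=X$, $t=\sqrt nT$ and $g=\sqrt n\,\theta$, where $\theta=\Pi r/\|r\|$.

*Step 1: a uniform direction.* Fix $X$ and $T$, and suppose for now that $\theta$ is uniform on the sphere. We claim that each sign vector is at most $C\sqrt n$ times as likely as it is for standard normal $g$. For $s=0$ this holds because the region is convex and contains the origin.

For $s\ne0$, parametrize (A.1) as $g=tc+w+x\omega$, with $x>0$ and $\omega$ a unit vector in $\mathcal C$. Put $a=tc'\omega$, which is at least $1/2$, and $h=\|g\|^2/2$. Then $(x+a)^2=2h-\|tc+w\|^2+a^2$. The volume of the region per unit of $h$ is
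$$N(h)=\iint\frac{x^{k-1}}{x+a}\,1\{\|tc+w\|^2<2h\}\,d\omega\,dw.$$
Raising $h$ by at most one increases $x$ and at most triples $x+a$. So $N(h)\ge N(n/2)/3$ on $[n/2,n/2+1]$. For standard normal $g$, the density of $h$ at $n/2$ is of order $n^{-1/2}$, and the claim follows.

By Lemma 1(b) with $x=5\log n$, we conclude that $R\approx\mu$ outside a set of directions of uniform measure at most $n^{-4}$.

*Step 2: a permuted direction.* Let $U$ be an independent uniformly distributed orthogonal matrix. The pair $(UX,Uy)$ has the same law as $(X,y)$, and the same $T$ and $\mu$. We may therefore take $\theta=U'\Pi Ur/\|r\|$.

Given $(X,y)$, the law of this vector is invariant under orthogonal maps fixing $r$. It can thus differ from the uniform law only through $\varrho=\theta'r/\|r\|$. This coordinate is distributed as $\omega'\Gamma\omega$, with $\omega$ uniform on the sphere and $\Gamma=(\Pi+\Pi')/2$. We have
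$$\mathbb E\varrho^2=\frac{\mathbb E\{(\operatorname{tr}\Gamma)^2+2\operatorname{tr}\Gamma^2\}}{n(n+2)}\le\frac2n,$$
so we may assume $\varrho^2\le(\log n)/n$. On this interval the density of $\varrho$ under the uniform law is bounded below by a constant. Let $I$ be the set of values in the interval at which the conditional probability that $R\approx\mu$ fails exceeds $1/n$. By Step 1, its length is $|I|\le Cn^{-3}$.

Unless $\Pi$ is the identity, $\Gamma$ has an eigenvalue $1$ and an eigenvalue at most $-1/2$. Let $d$ and $\varphi$ be the polar coordinates of the projection of $\omega$ on the plane of two corresponding eigenvectors. Given everything but the uniform angle $\varphi$, we have $\varrho=\text{constant}+bd^2\cos2\varphi$ with $b\ge3/4$. Hence, for such $\Pi$,
$$\mathbb P(\varrho\in I)\le C\sqrt{|I|}\;\mathbb Ed^{-1}\le C\sqrt{n|I|}\to0.$$
So $R\approx\mu$ for the permuted residuals as well.

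*Step 3: evaluating $\mu$.* Round $T$ up to a power $T'$ of $1+1/p$; there are at most $Cp^2$ possible values. Draw an independent standard normal $g\in\mathbb R^n$, and solve (2.1) with $A=X$ and $t=\sqrt nT'$. Define $K$, $v$ and $Y$ as in the proof of Lemma 1.

Lemma 1(a) and (b) give $K\approx\mu$. The Gaussian Poincaré inequality with (A.2) and (A.3) bounds the conditional variance of $Y$ by $16(\kappa\mu+1)$, so $Y\approx\mu$. Theorem 2, with all $p$ features as noise and a union bound over $T'$, gives $K\approx\bar\nu(T_*)$, where $T_*=\sqrt nT'/\|g-v\|$. Thus
$$R\approx Y\approx\bar\nu(T_*). \tag{A.10}$$
Let $T_0=\sqrt nT'/\|g\|$. Since $\|g-v\|^2=\|g\|^2-2Y+\|v\|^2$, (A.2) gives
$$1-2Y/\|g\|^2\le(T_0/T_*)^2\le1-Y/\|g\|^2. \tag{A.11}$$

By Lemma 1(a), $\log(\kappa\bar\nu+1)$ is $4\kappa$-Lipschitz in $\log t$. Also $\kappa\log(T_0/T)=O_P(\kappa/\sqrt n+\kappa/p)=o_P(1)$. Therefore
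$$\bar\nu(T_*)\le\bar\nu(T_0)=\{1+o_P(1)\}\bar\nu(T).$$
As $\bar\nu(T)/L\to\infty$, (A.10) shows that $\vartheta$, $Y/\bar\nu(T)$ and $\bar\nu(T_*)/\bar\nu(T_0)$ differ by $o_P(1)$. This proves $\vartheta\le1+o_P(1)$.

If $\kappa\bar\nu(T)=o_P(n)$, the left side of (A.11) gives $\kappa\log(T_*/T_0)=o_P(1)$. Hence $\vartheta\to1$, which completes (a).

If $\bar\Sigma=I$, then $e^{t^2/2}\bar\nu(t)=2pe^{t^2/2}\Phi(-t)$ is decreasing. The right side of (A.11) gives
$$\frac{\bar\nu(T_*)}{\bar\nu(T_0)}\le e^{-(T_*^2-T_0^2)/2}\le\exp\Big(-\frac{T_0^2Y}{2\|g\|^2}\Big).$$
Fix $\epsilon>0$. On $\{\vartheta>\epsilon\}$, the exponent is $1+o_P(1)$ times the one in (b), which changes the exponential by $o_P(1)$. Since $\epsilon$ is arbitrary, (b) follows. ∎

## References

Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

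Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* 58.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Breheny, P. (2019). Marginal false discovery rates for penalized regression models. *Biostatistics* 20. arXiv:1607.05636.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51.

Drysdale, E., Peng, Y., Hanna, T. P., Nguyen, P. and Goldenberg, A. (2019). The false positive control lasso. arXiv:1903.12584.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *J. Amer. Statist. Assoc.* 102.

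Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. *Mathematical and Scientific Machine Learning*.

McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51.

Miller, R. and Breheny, P. (2019). Marginal false discovery rate control for likelihood-based penalized regression models. *Biom. J.* 61.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Su, W., Bogdan, M. and Candès, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.* 45.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B* 58.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* 7.

Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* 35.
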